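# DISCRETIZATION ERROR IN OPTIMAL CONTROL OVER LONG TIME INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Euler's discretization of a nonlinear optimal control problem with a convex control constraint is shown to satisfy a pointwise error estimate whose constant and step size restriction are independent of the length of the time interval. The hypotheses are uniform smoothness, a Legendre condition, stabilizability along the constraint set, and coercivity in the state and the control. The control need only be Riemann integrable. For autonomous problems with a continuous control, coercivity can be replaced by a version that allows a change of time and admits periodic motion. The error is then $O(h)$, uniformly in the horizon, after a change of time that cannot in general be omitted.

## 1. Introduction.

We estimate the error in Euler's method for a control constrained problem on $[0,T]$, with constants that do not depend on $T$. On the unit interval, Hager and Dontchev [11] (see also [6]) show that under coercivity a discrete local minimizer lies within $c(h+\tau(u^*;h))$ of the solution in the maximum norm. Here $h$ is the step and $\tau$ is the averaged modulus of Sendov and Popov [16]. On $[0,T]$, their hypotheses allow $c$ to grow exponentially with $T$.

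Later work extends this theorem on a fixed interval. Dontchev, Hager, and Veliov [8] treat second-order schemes. Dontchev and Hager [7] and Bonnans and Festa [3] treat state constraints. Cibulka *et al.* [4] work under strong metric subregularity, and Alt *et al.* [1] and Osmolovskii and Veliov [14] consider problems that are affine in the control.

For long horizons, de Frutos and Novo [5] estimate the error in a discounted value function. Grüne, Schaller, and Schiela [9], [10] prove sensitivity bounds that are uniform in $T$ for problems without control constraints. Xu and Anitescu [19], Na and Anitescu [13], and Shin *et al.* [17] prove exponential decay of sensitivity for discrete problems, with finitely many inequality constraints allowed in [17] and [19]. These sensitivity results rest on a uniformly invertible linearization.

This paper has two results. Both assume uniform smoothness, a Legendre condition, and stabilizability along the constraint set, and both produce discrete local minimizers. Theorem 2 assumes coercivity in the state and the control. It gives the estimates of [11] uniformly in $T$, for a general closed convex control set, with $\tau$ replaced by an exponentially localized modulus. It contains the theorem of [11].

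For an autonomous problem with a continuous control, however, uniform coercivity excludes sustained motion such as a periodic orbit. Theorem 3 addresses this case, where the linearization need not be uniformly invertible. Assuming coercivity up to a change of time, including nondegeneracy of the terminal phase, it bounds the error by $ch$ after a change of time. Without the change of time the error is at most $ch(1+\min\{t,T-t\})$, and an example attains this growth. We know of no earlier estimate of either kind for general convex control constraints.

The exponential weights in Section 2 follow [9], [10], and the reduction to a linear-quadratic problem follows [11]. Changes of time are customary in shadowing theory for flows [15]. Backward error analysis [12] is not available here, since a control constraint makes the Hamiltonian system nonsmooth. Instead, we minimize over changes of time and transfer Euler steps between distant parts of the interval. This comparison is in the spirit of Aubry–Mather theory [2], and it is completed by a form of Widman's hole-filling argument [18].

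## 2. Abstract result.

This section gives a stability estimate for a linear difference system with a monotone term. Let $T\ge1$, $h=T/N\le 1/6$, and $t_i=ih$. Unless indicated otherwise, sums over $i$ run from $0$ to $N-1$. We group these indices into *blocks* $J$ according to the integer part of $t_i$, merging an incomplete last block with its predecessor. Thus $1/2\le h\,\#J\le3$. Put

$$
\|y\|^2=h\sum_i|y_i|^2,\qquad \|y\|_*^2=\sum_J\Big(h\sum_{i\in J}|y_i|\Big)^2 ,
$$

so that $\sqrt h\,\|y\|\le\|y\|_*\le2\|y\|$. If $|y_{i+1}-y_i|\le hb_i$ for $i\in J$, then

$$
\max_{i\in J}\,(|y_i|+|y_{i+1}|)\le4h\sum_{i\in J}\big(\min\{|y_i|,|y_{i+1}|\}+b_i\big). \tag{1}
$$

Let $\alpha,L>0$, let $V$ be a subspace of $R^m$, and let $A_i,B_i,F_i,Q_i,R_i,S_i$ be matrices of norm at most $L$, with $Q_i$ and $R_i$ symmetric. Consider the system

$$
\begin{aligned}
\xi_{i+1}&=\xi_i+h(A_i\xi_i+B_iv_i+a_i), &\xi_0&=0,\\
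p_i&=p_{i+1}+h(A_i^\top p_{i+1}+Q_i\xi_i+S_iv_i+b_i), &p_N&=0,\\
r_i&=R_iv_i+S_i^\top\xi_i+B_i^\top p_{i+1}+\nu_i,
\end{aligned}\tag{2}
$$

together with

$$
v_i\in V,\qquad |F_i^\top\nu_i|^2\le L\,\nu_i^\top v_i. \tag{3}
$$

Writing $M_i=\mathrm{Id}+h(A_i+B_iF_i)$, we assume that

$$
v^\top R_iv\ge\alpha|v|^2\quad\text{for }v\in V, \tag{4}
$$

$$
|M_{i-1}\cdots M_j|\le Le^{-\alpha(t_i-t_j)}\quad\text{for }j\le i, \tag{5}
$$

$$
\Omega_h(\xi,v):=h\sum_i\big(\xi_i^\top Q_i\xi_i+2\xi_i^\top S_iv_i+v_i^\top R_iv_i\big)\ge\alpha(\|\xi\|^2+\|v\|^2)-L\|a\|_*^2 . \tag{6}
$$

Condition (6) is required for all $(\xi,v,a)$ that satisfy the first line of (2) with $v_i\in V$.

THEOREM 1. *Under* (4)–(6), *there exist $\kappa\in(0,1]$ and $\gamma$, depending only on $\alpha$ and $L$, with the following property. Let $\mu_0,\dots,\mu_N$ be positive, with $\mu_i\le e^{2\kappa|t_i-t_j|}\mu_j$ for all $i,j$, and suppose that*

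$$
|r_j|+h\sum_{i\in J}(|a_i|+|b_i|)\le\mu_j\quad\text{for every block }J\text{ and every }j\in J.
$$

*Then for every solution of* (2) *and* (3), *each of $|\xi_j|$, $|v_j|$, $|p_j|$ is at most $\gamma\mu_j$.*

*Proof.* Constants $c$ depend only on $\alpha$ and $L$. Put $\zeta_i=(\xi_i,v_i,p_{i+1})$ and $D=\|a\|_*+\|b\|_*+\|r\|$. Let $Y_J$ be the maximum of $|\xi_i|+|\xi_{i+1}|+|p_i|+|p_{i+1}|$ over $i\in J$. By (1), $\sum_JY_J^2\le c(\|\zeta\|+D)^2$. Summing the increments of $p_i^\top\xi_i$ gives

$$
\Omega_h(\xi,v)+h\sum_i\nu_i^\top v_i=h\sum_i\big(v_i^\top r_i+p_{i+1}^\top a_i-\xi_i^\top b_i\big)\le cD(\|\zeta\|+D).
$$

By (3) and (6), a bound of the same form holds for $\|\xi\|^2+\|v\|^2+\|F^\top\nu\|^2$.

The last two lines of (2) imply that $p_i=M_i^\top p_{i+1}+hy_i$, where

$$
y_i=Q_i\xi_i+S_iv_i+b_i+F_i^\top(R_iv_i+S_i^\top\xi_i+\nu_i-r_i).
$$

By (5), $|p_i|\le Lh\sum_{l\ge i}e^{-\alpha(t_l-t_i)}|y_l|$. Young's convolution inequality, applied to the block sums, gives $\|p\|\le c\|y\|_*$. Hence $\|\zeta\|^2\le cD(\|\zeta\|+D)$, and therefore

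$$
\|\zeta\|+\max_JY_J\le cD. \tag{7}
$$

Now fix $j$, and multiply $\xi_i,v_i,p_i,\nu_i$ by $\pi_i=e^{-3\kappa|t_i-t_j|}$. The new variables, marked by bars, still satisfy (3). Since $|\pi_{i+1}/\pi_i-1|\le c\kappa h$, they satisfy (2) with

$$
|\bar a_i|\le c\pi_i|a_i|+c\kappa|\bar\zeta_i|,
$$

and likewise for $\bar b_i$ and $\bar r_i$. As $\pi_i\mu_i\le e^{-\kappa|t_i-t_j|}\mu_j$, we have $\bar D\le c\kappa^{-1/2}\mu_j+c\kappa\|\bar\zeta\|$. For small $\kappa$, the last term is absorbed by the left side of (7). This bounds $\xi_j$ and $p_j$.

Finally, multiply the third line of (2) by $v_j^\top$ and use (3) and (4). The result is $|v_j|\le c(|r_j|+|\xi_j|+|p_{j+1}|)$. ∎

## 3. Euler's method.

Let $I=[0,T]$ with $T\ge1$, and let $U\subset R^m$ be nonempty, closed, and convex. The control problem is

$$
\begin{aligned}
&\text{minimize }\int_Ig(t,x(t),u(t))\,dt\\
&\text{subject to }\dot x=f(t,x,u),\quad u(t)\in U,\quad x(0)=x^0\in R^n,
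\end{aligned}\tag{8}
$$

and its Euler discretization is

$$
\begin{aligned}
&\text{minimize }h\sum_ig(t_i,x_i,u_i)\\
&\text{subject to }x_{i+1}=x_i+hf(t_i,x_i,u_i),\quad u_i\in U,\quad x_0=x^0 .
\end{aligned}\tag{9}
$$

Write $z=(x,u)$ and $H=g+\lambda^\top f$. Let $z^*=(x^*,u^*)$ be feasible in (8), with $u^*:I\to U$ Riemann integrable. Let $\lambda^*$ solve $\dot\lambda^*=-\nabla_xH$, $\lambda^*(T)=0$, along $z^*$. The symbols $\dot x^*$ and $\dot\lambda^*$ denote the right sides of their differential equations at every $t$. Along $(t,z^*(t),\lambda^*(t))$, set

$$
A=f_x,\quad B=f_u,\quad Q=H_{xx},\quad S=H_{xu},\quad R=H_{uu},\quad \nu^*=-\nabla_uH .
$$

Let $V$ be the span of $U-U$, and let $N_U(u)$ be the outward normal cone to $U$ at $u$. For functions, $\|\cdot\|$ is the norm of $L^2(I)$.

The assumptions involve numbers $0<\alpha\le1\le L$ and a modulus of continuity $\varpi$. From now on, constants depend only on $\alpha$, $L$, $\varpi$, and the dimensions. In particular, they do not depend on $T$ or $h$.

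**(A1) Smoothness.** Consider the points $(t,z)$, $t\in I$, within distance $\alpha$ of the graph of $z^*$. On this set $f$ and $g$ are twice differentiable in $z$. The functions $f,f_z,g_z$ are bounded by $L$ and are $L$-Lipschitz in $(t,z)$. The functions $f_{zz},g_{zz}$ are bounded by $L$ and have modulus of continuity $\varpi$. Also, $|\lambda^*|\le L$.

**(A2) Minimum principle and Legendre condition.** For $t\in I$, we have $\nu^*(t)\in N_U(u^*(t))$ and $v^\top R(t)v\ge\alpha|v|^2$ for all $v\in V$.

**(A3) Stabilizability.** There is an $L$-Lipschitz matrix function $F$, with $|F|\le L$, such that

$$
\operatorname{dist}(u^*(t)+F(t)\xi,\,U)\le L|\xi|^2\quad\text{for }t\in I,\ \xi\in R^n,
$$

and the transition matrix of $A+BF$ satisfies $|\Phi(t,t')|\le Le^{-\alpha(t-t')}$ for $t'\le t$.

The distance condition implies that $F(t)$ maps into $V$. It is automatic when $U=R^m$ or $F=0$, and it permits feedback tangent to a curved boundary of $U$.

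Given $v\in L^2(I;V)$ and a scalar function $w\in L^2(I)$, let $\xi$ solve

$$
\dot\xi=A\xi+Bv-w\dot x^*,\qquad\xi(0)=0, \tag{10}
$$

and define

$$
\Omega(\xi,v,w)=\int_I\big(\xi^\top Q\xi+2\xi^\top Sv+v^\top Rv+2w\,\xi^\top\dot\lambda^*\big)\,dt .
$$

For $w=0$ this is the usual second variation. The terms with $w$ arise when $x(t)$ is compared with $x^*(s(t))$, where $\dot s=1+w$.

**(A4) Coercivity.** $\Omega(\xi,v,0)\ge\alpha(\|\xi\|^2+\|v\|^2)$ whenever (10) holds with $w=0$.

Let $\omega(u^*;t,2h)$ be the oscillation of $u^*$ on $I\cap[t-h,t+h]$, and put

$$
\epsilon=h+\sup_{t'}\int_{I\cap[t',t'+1]}\omega(u^*;t,2h)\,dt .
$$

For $z^h=(x^h,u^h)$ feasible in (9), define the discrete adjoint by $\lambda^h_i=\lambda^h_{i+1}+h\nabla_xH(t_i,z^h_i,\lambda^h_{i+1})$ and $\lambda_N^h=0$. The four errors considered in [11] are collected in

$$
\operatorname{err}_i(t)=|x_i^h-x^*(t)|+|\lambda_i^h-\lambda^*(t)|+|u_i^h-u^*(t)|+\Big|\frac{x_{i+1}^h-x_i^h}{h}-\dot x^*(t)\Big|,
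$$

where the last two terms are omitted for $i=N$.

THEOREM 2. *Assume* (A1)–(A4), *with* (A2) *required only at $t_0,\dots,t_{N-1}$. There are positive constants $\epsilon_0,\rho,\kappa,c$, independent of $T$, such that if $\epsilon\le\epsilon_0$, then* (9) *has a local minimizer $z^h$ with*

$$
\operatorname{err}_i(t_i)\le c\Big(h+\int_Ie^{-\kappa|t-t_i|}\,\omega(u^*;t,2h)\,dt\Big),\qquad0\le i\le N. \tag{11}
$$

*It is the unique minimizer among the feasible points with $|z_i-z^*(t_i)|\le\rho$ for all $i<N$.*

The right side of (11) is $O(\epsilon)$. If the variation of $u^*$ on every unit interval is at most $L$, the error is therefore $O(h)$ uniformly in $T$.

To recover the theorem of [11], take $T=1$ and $F=0$. Assumptions (A1) and (A3) then hold for suitable constants, and (A2) at the mesh points is also used in [11]. The discrete coercivity condition of [11] implies (A4): sample a continuous $v$, let $h\to0$, and use density and $\|\xi\|\le c\|v\|$. Finally, the integral in (11) is at most $\tau(u^*;2h)\le2\tau(u^*;h)$ (see [16, p. 11]).

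Suppose next that $f$ and $g$ do not depend on $t$, that $u^*$ is continuous, and that (A1)–(A3) hold. Adding the variational inequalities in (A2) at nearby times $t$ and $t'$ gives

$$
\tfrac\alpha2|u^*(t')-u^*(t)|^2\le c\,|t'-t|\,|u^*(t')-u^*(t)| .
$$

Hence $u^*$, $\dot x^*$, $\dot\lambda^*$, and $\nu^*$ are Lipschitz with a uniform constant. The function $t'\mapsto\nu^*(t)^\top u^*(t')$ is maximal at $t$, so $\nu^{*\top}\dot u^*=0$ almost everywhere. It follows that $H(z^*(t),\lambda^*(t))$ has a constant value $H^*$.

In this situation (A4) is restrictive. Differentiating the optimality system and using the monotonicity of $N_U$, we find that

$$
\Omega(\dot x^*,\dot u^*,0)=-\big[\dot\lambda^{*\top}\dot x^*\big]_0^T-\int_I\dot\nu^{*\top}\dot u^*\,dt\le c .
$$

Apply (A4) to $(\dot x^*-y,\dot u^*-Fy)$, where $y(t)=\Phi(t,0)\dot x^*(0)$. This yields $\|\dot x^*\|\le c$. Thus (A4) cannot hold uniformly in $T$ along a nonconstant periodic orbit. We use the following alternative, in which $\chi(t)=\max\{0,t-T+1\}$.

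**(A5) Coercivity up to a change of time.** There is an $L$-Lipschitz function $k:I\to R^n$, with $|k|\le L$, such that

$$
\Omega(\xi,v,w)+L\|w-k^\top\xi-\sigma\chi\|^2\ge\alpha\big(\|\xi\|^2+\|v\|^2+\|w\|^2+\sigma^2\big)
$$

for every solution of (10) and every real $\sigma$.

The added square selects a parametrization of each nearby curve. Coercivity in $\sigma$ is a nondegeneracy condition on the terminal phase. Section 5 gives a geometric sufficient condition for (A5).

THEOREM 3. *Suppose that $f$ and $g$ do not depend on $t$, that $u^*$ is continuous, and that* (A1)–(A3) *and* (A5) *hold. There are positive constants $h_0$ and $c$, independent of $T$, such that for $h\le h_0$ there exist a local minimizer $z^h$ of* (9) *and times $0=s_0<\dots<s_N=T$ with*

$$
\max_{i<N}|s_{i+1}-s_i-h|\le ch^2,\qquad \max_{i\le N}\operatorname{err}_i(s_i)\le ch. \tag{12}
$$

*Consequently,*

$$
\operatorname{err}_i(t_i)\le ch\,\big(1+\min\{t_i,T-t_i\}\big). \tag{13}
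$$

The proofs share two lemmas. A *clock* is a pair $(s,\sigma)$ with

$$
s_0=0,\quad s_N=T,\quad s_{i+1}-s_i=h(1+w_i),\quad|w_i|\le\delta,\quad|\sigma|\le\delta,
$$

where $\delta\le1/2$. In the setting of Theorem 2 we put $k=0$ and admit only the clock $s_i=t_i$, $\sigma=0$.

A subscript $i$ on $z^*$, $\lambda^*$, $A$, $k$, and so on means evaluation at $s_i$. Let $\omega_i$ be the oscillation of $u^*$ on $[s_i,s_{i+1}]$. In both settings, $h\sum_{i\in J}\omega_i\le c\epsilon$ for each block. In the setting of Theorem 3, we have $\omega_i\le ch$ and $\epsilon\le ch$.

We write $o(1)$ for quantities that tend to zero with $\epsilon+\delta+\rho$, uniformly in $T$ and in the clock. The radius $\rho$ is chosen small first. Then $\delta$ and the bound on $\epsilon$ are chosen small compared with $\rho$. Let $q(t;\xi,v,w,\sigma)$ be the integrand of $\Omega$ plus $L(w-k^\top\xi-\sigma\chi)^2$.

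LEMMA 1. *For small $\epsilon$ and $\delta$, and for every clock,* (5) *holds with uniform constants in place of $\alpha$ and $L$. Moreover, if $v_i\in V$, $\xi_0=0$, and*

$$
\xi_{i+1}=\xi_i+h(A_i\xi_i+B_iv_i-w_i'\dot x_i^*+a_i),
$$

*then for every real $\sigma'$,*

$$
h\sum_iq(s_i;\xi_i,v_i,w_i',\sigma')\ge\frac\alpha4Z^2-c\|a\|_*^2,\qquad Z^2=\|\xi\|^2+\|v\|^2+\|w'\|^2+\sigma'^2 . \tag{14}
$$

*In the setting of Theorem 2, this is asserted only for $w'=0$ and $\sigma'=0$.*

*Proof.* We have $|M_i-\Phi(s_{i+1},s_i)|\le ch(h+\delta+\omega_i)$. Variation of constants and the discrete Gronwall inequality give

$$
|M_{i-1}\cdots M_j|\le L\exp\big(-\alpha(s_i-s_j)+c(\epsilon+\delta)(1+t_i-t_j)\big).
$$

This proves the first claim.

Call step $i$ *bad* if $\omega_i>\sqrt\epsilon$, and *good* otherwise. The bad steps in a block have total length at most $c\sqrt\epsilon$, and there are none in the setting of Theorem 3. On a good step, all coefficients differ by $o(1)$ from their values at $s_i$.

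Regard $\xi$ and $w'$ as step functions on the mesh $s$. Let $\tilde v$ equal $v_i$ on good steps and zero on bad steps, and let $\tilde\xi$ be the piecewise linear interpolant of $\xi$. Then $\|\tilde\xi-\xi\|\le chZ+c\|a\|_*$. On step $i$, the residual $\varrho=\dot{\tilde\xi}-A\tilde\xi-B\tilde v+w'\dot x^*$ satisfies

$$
|\varrho|\le c|a_i|+\big(o(1)+c\,\mathbf 1_{\{i\text{ bad}\}}\big)(|\xi_i|+|v_i|+|w_i'|).
$$

Let $\dot y=(A+BF)y-\varrho$ with $y(0)=0$. By (A3), Young's inequality for block sums, and the Cauchy–Schwarz inequality on the bad steps,

$$
\|y\|\le c\|a\|_*+o(1)Z .
$$

The triple $(\tilde\xi+y,\tilde v+Fy,w')$ solves (10), so (A4) or (A5) applies to it. Since the quadratic form is bounded in $L^2$, we obtain

$$
\int_Iq(t;\xi,\tilde v,w',\sigma')\,dt\ge\frac\alpha2\big(\|\xi\|^2+\|\tilde v\|^2+\|w'\|^2+\sigma'^2\big)-c\|a\|_*^2-o(1)Z^2 .
$$

The contributions of the good steps to this integral and to the sum in (14) differ by $o(1)Z^2$. On a bad step, the integrand is at most $c|\xi_i|^2$, while the summand is at least $\frac\alpha2|v_i|^2-c|\xi_i|^2$ by (A2). Finally, (1) gives

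$$
h\sum_{i\text{ bad}}|\xi_i|^2\le c\sqrt\epsilon\,(Z^2+\|a\|_*^2).
$$

These estimates prove (14). ∎

The *tube* of a clock consists of the sequences $\hat z=(\hat x,\hat u)$ with $\hat x_0=x^0$, and with $\hat u_i\in U$ and $|\hat z_i-z_i^*|\le\rho$ for $i<N$. Define the defect and the penalized cost of such a sequence by

$$
\hat a_i=\frac{\hat x_{i+1}-\hat x_i}{h}-f(s_i,\hat z_i),\qquad
\mathcal C(\hat z)=h\sum_i\Big(g(s_i,\hat z_i)+\frac L2d_i^2\Big),
$$

where $d_i=w_i-k_i^\top(\hat x_i-x_i^*)-\sigma\chi_i$. In both settings, $\hat a=0$ means that $\hat z$ is feasible in (9).

LEMMA 2. *There is a constant $\kappa\in(0,1]$ such that, for $\rho,\delta,\epsilon$ chosen as above, the tube of every clock contains a feasible point $z$ with a multiplier $\lambda$ satisfying $\lambda_N=0$ and*

$$
\lambda_i=\lambda_{i+1}+h\big(\nabla_xH(s_i,z_i,\lambda_{i+1})-Ld_ik_i\big),\qquad-\nabla_uH(s_i,z_i,\lambda_{i+1})\in N_U(u_i). \tag{15}
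$$

*Each of $|x_j-x_j^*|$, $|u_j-u_j^*|$, $|\lambda_j-\lambda_j^*|$ is at most $c\mu_j$, where*

$$
\mu_j=h\sum_ie^{-\kappa|s_i-s_j|}\big(h+\omega_i+|w_i|+|\sigma|\chi_i\big). \tag{16}
$$

*For every $\hat z$ in the tube,*

$$
\mathcal C(\hat z)-h\sum_i\lambda_{i+1}^\top\hat a_i\ge\mathcal C(z)+\frac\alpha{16}\|\hat z-z\|^2-c\|\hat a\|_*^2 . \tag{17}
$$

*Proof.* Put $(\xi_i,v_i,p_i)=(x_i-x_i^*,u_i-u_i^*,\lambda_i-\lambda_i^*)$ and $\zeta_i=(\xi_i,v_i,p_{i+1})$. The state equation and (15) take the form (2), with $Q_i+Lk_ik_i^\top$ in place of $Q_i$, together with

$$
\nu_i^*+\nu_i\in N_U(u_i^*+v_i). \tag{18}
$$

Here $a,b,r$ are continuous functions of $\zeta$. By (A1), for $|\zeta_i|\le\rho$,

$$
|a_i|+|b_i|\le c(h+\omega_i+|w_i|+|\sigma|\chi_i)+o(1)|\zeta_i|,\qquad|r_i|\le ch+o(1)|\zeta_i| . \tag{19}
$$

First regard $a,b,r$ as given. Then (2) and (18) are the optimality conditions for minimizing

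$$
h\sum_i\Big(\tfrac12q(s_i;\xi_i,v_i,0,0)+b_i^\top\xi_i-(r_i+\nu_i^*)^\top v_i\Big)
$$

subject to the first line of (2) and $u_i^*+v_i\in U$. This program is strongly convex by (14). Its solution is unique, depends continuously on $(a,b,r)$, and vanishes when these data vanish.

We check (3) for this solution. By (A3) and (18), for every $y\in R^n$,

$$
(\nu_i^*+\nu_i)^\top(F_iy-v_i)\le L|\nu_i^*+\nu_i|\,|y|^2 .
$$

Similarly, $\nu_i^{*\top}F_iy\le L|\nu_i^*||y|^2$ for all $y$, so $F_i^\top\nu_i^*=0$. Since $\nu_i^{*\top}v_i\le0$, we get

$$
\nu_i^\top F_iy\le\nu_i^\top v_i+L|\nu_i^*+\nu_i|\,|y|^2 .
$$

If $|\zeta_i|\le1$ and $|r_i|\le1$, then $|\nu_i^*+\nu_i|\le c$ by (2). Optimizing over $y$ then gives (3) with a uniform constant. Conditions (4)–(6) follow from (A2) and Lemma 1.

Let $\kappa$ be given by Theorem 1 for these constants. The sequence (16) satisfies the growth restriction in that theorem, and $h/c\le\mu_j\le c(\epsilon+\delta)$.

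Suppose that $(a,b,r)$ satisfies the hypothesis of Theorem 1 with $C\mu$ in place of $\mu$, where $C(\epsilon+\delta)$ is small. Multiply the data by a parameter that increases from $0$ to $1$. As long as $\max_i|\zeta_i|\le1$, Theorem 1 gives $|\zeta_i|\le c_1C\mu_i<1$. By continuity, this bound holds for the full data.

Conversely, if $|\zeta_i|\le c_1C\mu_i$ for all $i$, then by (19) the data generated by $\zeta$ satisfy the hypothesis with $(c_2+o(1)C)\mu$ in place of $\mu$. Take $C=2c_2$. The map that sends $\zeta$ to the solution of the quadratic program with these data then carries the set $\{|\zeta_i|\le c_1C\mu_i\}$ into itself. Brouwer's theorem provides $(z,\lambda)$ with the stated bounds.

The left side of (17) is the Lagrangian at $(\hat z,\lambda)$. Expand it about $z$. The first-order term is nonnegative by (15), and the remainder is

$$
\frac h2\sum_iq(s_i;\hat x_i-x_i,\hat u_i-u_i,0,0)+o(1)\|\hat z-z\|^2 .
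$$

The difference $\hat z-z$ satisfies the linear recursion of Lemma 1 with $w'=0$ and $a_i=\hat a_i+o(1)|\hat z_i-z_i|$. Hence (14) implies (17). ∎

*Proof of Theorem 2.* Here $d=0$, so $\mathcal C$ is the cost in (9) and $\lambda$ is the discrete adjoint. The point $z$ of Lemma 2 satisfies $|z_i-z_i^*|\le c\epsilon<\rho$. By (17), it is the unique minimizer among the feasible points of the tube. Since

$$
h\omega_i\le\int_{t_i}^{t_{i+1}}\omega(u^*;t,2h)\,dt,
$$

the bound (16) gives (11) for the state, the control, and the adjoint. The remaining error is $|f(t_i,z_i)-f(t_i,z_i^*)|\le L|z_i-z_i^*|$. ∎

## 4. Change of time.

*Proof of Theorem 3.* Minimize $\mathcal C$ jointly over all clocks and all feasible points of their tubes. This set is nonempty and compact, so a minimizer $(s,\sigma,z)$ exists. By (17), $z$ is the point given by Lemma 2 for the clock $(s,\sigma)$. We will show that the bounds involving $\delta$ and $\rho$ are inactive and that the penalty vanishes.

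Let $w(t)=w_i$ on $[s_i,s_{i+1})$. Put $W=w^2+\sigma^2\mathbf 1_{[T-1,T]}$ on $I$ and $W=0$ elsewhere. For all real $t$, define

$$
G(t)=h^2+\int e^{-\kappa|t-t'|}W(t')\,dt' .
$$

Then $G(t)\le e^{\kappa|t-t'|}G(t')$, and the Cauchy–Schwarz inequality gives $\mu_j^2\le cG(s_j)$.

A *segment* is an interval $K=[s_{i_1},s_{i_2}]$ of length $|K|\ge1/2$ that either lies in $[0,T-1]$ or contains $[T-1,T]$. For a segment, put

$$
E(K)=h^2|K|+\sum_{t\in\partial K\cap(0,T)}G(t).
$$

*Step 1. A local form of the cost.* Take any clock and any $\hat z$ in its tube, and write $(\xi_i,v_i)=\hat z_i-z_i^*$. Define $\ell_i$ by

$$
\begin{aligned}
h\ell_i={}&h\Big(H(\hat z_i,\lambda_{i+1}^*)-H^*+\frac L2d_i^2\Big)+(\lambda_{i+1}^*-\lambda_i^*)^\top\xi_i\\
&-\int_{s_i}^{s_{i+1}}\Big(\lambda_{i+1}^*-\lambda^*(t)+\frac h2\dot\lambda^*(t)\Big)^\top\dot x^*(t)\,dt .
\end{aligned}
$$

Summation by parts, with $\xi_0=0$ and $\lambda_N^*=0$, gives

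$$
\mathcal C(\hat z)-h\sum_i\lambda_{i+1}^{*\top}\hat a_i=C_0+h\sum_i\ell_i, \tag{20}
$$

where

$$
C_0=TH^*-\int_I\Big(\lambda^*-\frac h2\dot\lambda^*\Big)^\top\dot x^*\,dt .
$$

The number $C_0$ is the same for all clocks. The number $\ell_i$ is determined by $s_i$, $s_{i+1}$, $\hat z_i$, and $\sigma\chi_i$, so it does not change when steps are renumbered.

Write $H(\hat z_i,\lambda_{i+1}^*)=H(\hat z_i,\lambda_i^*)+(\lambda_{i+1}^*-\lambda_i^*)^\top f(\hat z_i)$. Because $\dot x^*$ and $\dot\lambda^*$ are Lipschitz, both $h(\lambda_{i+1}^*-\lambda_i^*)^\top f(\hat z_i)$ and the integral in $h\ell_i$ equal

$$
h^2\dot\lambda_i^{*\top}\dot x_i^*+O\big(h^2(h+|\xi_i|+|v_i|+|w_i|)\big).
$$

Their leading terms cancel. Expanding $H(\cdot,\lambda_i^*)$ about $z_i^*$, we obtain

$$
\begin{aligned}
\ell_i={}&-\nu_i^{*\top}v_i+\tfrac12q(s_i;\xi_i,v_i,w_i,\sigma)+o(1)(|\xi_i|^2+|v_i|^2)\\
&+O\big(h(h+|\xi_i|+|v_i|+|w_i|)\big).
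\end{aligned}\tag{21}
$$

*Step 2. A lower bound on segments.* From now on, $\xi_i,v_i,\ell_i$ refer to the minimizer. We claim that every segment $K=[s_{i_1},s_{i_2}]$ satisfies

$$
h\sum_{i_1\le i<i_2}\ell_i\ge\frac\alpha{32}\int_KW-cE(K). \tag{22}
$$

By feasibility, $(\xi,v,w)$ satisfies the recursion of Lemma 1 with $|a_i|\le ch+o(1)(|\xi_i|+|v_i|)$. Replace $\xi_i,v_i,w_i$ by zero outside $i_1\le i<i_2$, but keep $\xi_N$ if $i_2=N$. Take $\sigma'=\sigma$ if $i_2=N$, and $\sigma'=0$ otherwise. By the definition of a segment, the summands in (14) are unchanged inside $K$ and vanish outside $K$.

At each endpoint $s_j$ of $K$ in $(0,T)$, the truncation adds a defect of size $|\xi_j|/h$ to one step. Since $|\xi_j|^2\le cG(s_j)$, the truncated sequence has

$$
\|a\|_*^2\le cE(K)+o(1)Z^2,
$$

where $Z$ is its norm as in (14). Now sum (21), and use (14), Young's inequality, and $-\nu_i^{*\top}v_i\ge0$. The left side of (22) is then at least $\frac\alpha{16}Z^2-cE(K)$. As $Z^2\ge\frac12\int_KW$, the claim follows.

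*Step 3. Replacing segments.* Let $\mathcal K$ be a family of segments with disjoint interiors. Suppose that each can be subdivided anew into equal steps of length $h(1+O(h))$, in such a way that the total number of steps remains $N$. We claim that

$$
\sum_{K\in\mathcal K}\int_KW\le c\sum_{K\in\mathcal K}E(K), \tag{23}
$$

where $c$ also depends on the constant in $O(h)$.

Keep all other steps and renumber. Put $\tilde\sigma=0$ if a member of $\mathcal K$ contains $T$, and $\tilde\sigma=\sigma$ otherwise. For small $h$ this defines a clock $(\tilde s,\tilde\sigma)$.

Define $\hat z$ in its tube as follows. On a kept step, use the old value of $z$. On a new step, put $\hat z_i=z^*(\tilde s_i)$. Choose $\hat x_N$ so that the last defect is zero. Then $\ell_i$ is unchanged on kept steps, and by (21) it is $O(h^2)$ on new steps.

The defect $\hat a$ has two parts. The first is $O(h)$ on each new step. The second occurs on one step at each endpoint $t\in(0,T)$ of a member of $\mathcal K$, and has size at most $c\sqrt{G(t)}/h$. A block contains a bounded number of these endpoints, so

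$$
\|\hat a\|_*^2\le c\sum_{K\in\mathcal K}E(K).
$$

Let $(\tilde z,\tilde\lambda)$ be given by Lemma 2 for the new clock, and let $\tilde W$ be its density. We have $\tilde W\le ch^2$ on the members of $\mathcal K$ and $\tilde W\le W$ elsewhere. Hence, for a node $\tilde s_i$ in $K=[t',t'']\in\mathcal K$,

$$
|\tilde\lambda_i-\lambda^*(\tilde s_i)|^2\le c\big(h^2+G(t')e^{-\kappa(\tilde s_i-t')}+G(t'')e^{-\kappa(t''-\tilde s_i)}\big).
$$

The term with $t'$ is absent if $t'=0$, and the term with $t''$ is absent if $t''=T$. It follows that

$$
h\sum_i|\tilde\lambda_{i+1}-\lambda^*(\tilde s_{i+1})|\,|\hat a_i|\le c\sum_{K\in\mathcal K}E(K).
$$

Apply (17) and (20) for the new clock. They show that the penalized cost of $\tilde z$ is at most

$$
C_0+h\sum_{i\text{ kept}}\ell_i+c\sum_{K\in\mathcal K}E(K).
$$

By minimality, this cost is at least $\mathcal C(z)=C_0+h\sum_i\ell_i$. Cancelling the kept steps and using (22) proves (23).

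*Step 4. Transferring steps.* First take $\mathcal K=\{I\}$, with the uniform subdivision into $N$ steps. Then (23) gives

$$
\int_IW\le ch^2T,\qquad\int_IG\le c_3h^2T . \tag{24}
$$

We now show that every segment satisfies

$$
\int_KW\le cE(K). \tag{25}
$$

If $T<16$ or $|K|>T/4$, this follows from (24). Otherwise, subdivide $K$ into $\lceil|K|/h\rceil$ equal steps. The surplus $\Theta=i_2-i_1-\lceil|K|/h\rceil$, which may be negative, satisfies

$$
|\Theta|\le1+\sum_{i_1\le i<i_2}|w_i|\le1+\frac2h\Big(|K|\int_KW\Big)^{1/2}\le cT . \tag{26}
$$

This surplus must be placed elsewhere.

At least $T-2$ intervals $[j,j+1]$, with $j$ an integer, lie in $[0,T-1]$. At most $T/4+2$ of them meet $K$. By (24), at most $T/4$ of them have $\int_j^{j+1}G>4c_3h^2$. Thus at least $T/4$ intervals remain. On each of these, $G\le ch^2$, and hence $\int_j^{j+1}W\le ch^2$. Each therefore contains a segment $K'$ with $E(K')\le ch^2$ that consists of $|K'|/h+O(1)$ steps.

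Choose $\min\{|\Theta|,\lceil T/4\rceil\}$ of these segments, and distribute the surplus among them as evenly as possible. By (26), the number of steps in each changes by $O(1)$. Subdivide each uniformly with its new number of steps. Step 3 applies to these segments together with $K$, and gives

$$
\int_KW\le cE(K)+ch^2|\Theta|\le cE(K)+ch\Big(|K|\int_KW\Big)^{1/2}.
$$

This implies (25).

*Step 5. The uniform bound.* For all real $t'<t''$ we have

$$
\int_{t'}^{t''}W\le c\big(G(t')+G(t'')+h^2(t''-t')\big). \tag{27}
$$

To see this, we may assume that $[t',t'']$ meets $(0,T)$. Let $K$ begin at the last node not exceeding $\max\{t'-1,0\}$. Let it end at the first node not below $\min\{t''+1,T\}$, or at $T$ if that node exceeds $T-1$. Then $K$ is a segment containing $I\cap[t',t'']$, and $|K|\le t''-t'+5$. Its endpoints in $(0,T)$ are within distance $2$ of $t'$ or $t''$. Since $G\ge h^2$, (25) gives (27).

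Fix $t$ and $0<\beta\le\kappa/2$, and put $X=\int e^{-\beta|t'-t|}W(t')\,dt'$. Apply (27) on $[t-r,t+r]$, multiply by $\beta e^{-\beta r}$, and integrate over $r>0$. The result is

$$
X\le c\beta\int e^{-\beta|t'-t|}G(t')\,dt'+\frac{ch^2}\beta\le\frac{4c\beta}\kappa X+2ch^2+\frac{ch^2}\beta ,
$$

with $c$ independent of $\beta$. A small fixed $\beta$ gives $X\le ch^2$ for every $t$.

Hence $G\le ch^2$ and $\mu_j\le ch$. Also $|\sigma|\le ch$, and $hw_i^2\le ch^2$ for every $i$. For small $h$, the bounds involving $\delta$ and $\rho$ are therefore inactive.

*Step 6. Removing the penalty.* Let $z'$ be a feasible point of (9) near $z$, and let $d'$ be a vector near $d$. For $\sigma'$ near $\sigma$, define $s_0'=0$ and

$$
s_{i+1}'=s_i'+h\big(1+d_i'+k(s_i')^\top(x_i'-x^*(s_i'))+\sigma'\chi(s_i')\big).
$$

At $(z,d,\sigma)$ this recursion reproduces $s$. For small $h$, its right side is strictly increasing in $s_i'$. It is nondecreasing in $\sigma'$, and strictly increasing in $\sigma'$ when $i=N-1$. Thus $s_N'$ is continuous in $(z',d',\sigma')$ and strictly increasing in $\sigma'$.

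By the intermediate value theorem, we can choose $\sigma'$ so that $s_N'=T$, with $\sigma'\to\sigma$ as $(z',d')\to(z,d)$. By Step 5, for $(z',d')$ close enough to $(z,d)$, the pair $(s',\sigma')$ is a clock whose tube contains $z'$. Minimality gives

$$
h\sum_ig(z_i')+\frac L2\|d'\|^2\ge h\sum_ig(z_i)+\frac L2\|d\|^2 .
$$

Taking $z'=z$ and shrinking $d$ shows that $d=0$. Taking $d'=0$ then shows that $z$ is a local minimizer of (9). By (15), $\lambda$ is its discrete adjoint.

Since $d=0$, we have $w_i=k_i^\top\xi_i+\sigma\chi_i=O(h)$. Together with $\mu_j\le ch$ and the state equation, this proves (12). Summing the step lengths from either end gives $|s_i-t_i|\le ch\min\{t_i,T-t_i\}$. Because $x^*,u^*,\lambda^*,\dot x^*$ are Lipschitz, (13) follows. ∎

## 5. Examples.

We begin with a sufficient condition for (A5), which asks for coercivity only across the orbit and in the terminal phase.

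LEMMA 3. *Let the problem be autonomous, let $u^*$ be continuous, and assume* (A1), (A2), *and $|\dot x^*|\ge\alpha$. Put $k=\dot x^*/|\dot x^*|^2$ and $\theta=k^\top\xi$. If every solution of* (10) *satisfies*

$$
\Omega(\xi,v,w)\ge\alpha\big(\|\xi-\theta\dot x^*\|^2+\|v-\theta\dot u^*\|^2+\theta(T)^2\big), \tag{28}
$$

*then* (A5) *holds, with new constants independent of $T$.*

*Proof.* Put $\xi^\circ=\xi-\theta\dot x^*$, $v^\circ=v-\theta\dot u^*$, and $y=w+\dot\theta$. Since $\ddot x^*=A\dot x^*+B\dot u^*$, we have $\dot\xi^\circ=A\xi^\circ+Bv^\circ-y\dot x^*$. Differentiating $k^\top\xi^\circ=0$ gives $|y|\le c(|\xi^\circ|+|v^\circ|)$.

With $d=w-\theta-\sigma\chi$, we have

$$
\dot\theta+\theta=y-d-\sigma\chi,\qquad\theta(0)=0 .
$$

As $\int_Ie^{t-T}\chi(t)\,dt=1/e$, it follows that

$$
|\sigma|\le c(|\theta(T)|+\|y\|+\|d\|),\qquad\|\theta\|\le\|y\|+\|d\|+|\sigma| .
$$

Hence $\|\xi\|+\|v\|+\|w\|+|\sigma|\le c(\|\xi^\circ\|+\|v^\circ\|+|\theta(T)|+\|d\|)$, and (28) implies (A5). ∎

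*Example 1. The additional hypotheses in Theorem 2 cannot be dropped.* Take $U=R$, $g=u^2$, $x^0=0$, and $f=x+\eta u+\cos t-\sin t$. The solution is $u^*=0$, $x^*=\sin t$, and the only discrete local minimizer has $u^h=0$. For fixed $T$,

$$
\lim_{h\to0}\frac{x_N^h-x^*(T)}h=\frac12\int_0^Te^{T-t}\sin t\,dt=\frac{e^T-\cos T-\sin T}4 .
$$

For $\eta=0$, assumptions (A1), (A2), and (A4) hold uniformly in $T$, so (A3) is needed. For $\eta=1$, assumptions (A1)–(A3) hold with $F=-2$, and $\Omega=2\|v\|^2$. Thus coercivity in the control alone, as in [11], does not suffice.

*Example 2. A periodic solution with an active curved constraint.* Let $U$ be the unit disk in $R^2$, and let $P$ be the rotation through $\pi/2$. Take $f=u$, $x^0=(1,0)$, $T$ a multiple of $\pi$, and

$$
g=\tfrac12|u-Px|^2+\tfrac18(|x|^2-1)^2+\tfrac\eta2(1-|u|^2)+x_2u_2,\qquad0\le\eta\le\tfrac12,
$$

where subscripts denote components. The last term integrates to $x_2(T)^2/2$, so the cost is nonnegative. It vanishes for $x^*=(\cos t,\sin t)$ and $u^*=Px^*$. Here $\lambda^*=(0,-\sin t)$ and $\nu^*=\eta u^*$, and (A1) and (A2) hold uniformly.

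Write $\xi=rx^*+\theta Px^*$. The feedback $F=-x^*x^{*\top}$ is tangent to the boundary of $U$ at $u^*$. It gives the stable system $\dot r=\theta-r$, $\dot\theta=-r$, so (A3) holds. By (10),

$$
\Omega=\|v-P\xi\|^2+\|r\|^2+\theta(T)^2-\eta\|v\|^2 .
$$

Since $v-\theta\dot u^*=v-P\xi+rPx^*$, condition (28) holds for $\eta=0$. Thus (A5) holds for $\eta=0$, and it persists for all sufficiently small $\eta$, uniformly in $T$. Theorem 3 applies to these problems.

On the other hand, take $w=0$, $r=0$, and $\theta=\sin(\pi t/T)$. Then $\Omega<0$ whenever $\eta T^2>\pi^2$. For such horizons the coercivity condition of [11] fails for every positive constant.

*Example 3. The estimate* (13) *is sharp.* Let $T$ be a multiple of $2\pi$. Take $U=R$, $f=u$, $x^0=0$, and

$$
g=\frac{(u-1)^2}{2b(x)}+u\sin x,\qquad b(x)=2+\phi(x-T/2)\cos x .
$$

Here $\phi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The solution is $x^*=t$, $u^*=1$, with $\lambda^*=-\sin t$. Assumptions (A1)–(A3) hold uniformly with $F=-1$. Since $\Omega=\int_Iv^2/b\,dt+\xi(T)^2$, so does (28).

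Consider the local minimizer of Theorem 3, and put $y_i=\lambda_i^h+\sin x_i^h$. By (12), the quantities $u_i^h-1$, $y_i$, and $x_N^h-T$ are $O(h)$ uniformly in $T$. Let $O_T$ denote bounds that may depend on $T$. The discrete adjoint equation gives

$$
y_{i+1}-y_i=-\tfrac12h^2\sin t_i+O_T(h^3).
$$

Hence $y_i=C+\frac h2\cos t_i+O_T(h^2)$, where $C=y_0-h/2=O(h)$. Stationarity in $u$ now gives

$$
u_i^h-1=-b(x_i^h)(\lambda_{i+1}^h+\sin x_i^h)=b(t_i)\Big(\frac h2\cos t_i-C\Big)+O_T(h^2).
$$

We have $\int_0^tb=2t+O(1)$ and $\int_0^tb\cos=\frac12\min\{t,T/2\}+O(1)$. Summation therefore yields

$$
x_i^h-t_i=\frac h4\min\{t_i,T/2\}-2Ct_i+O(h)+O_T(h^2).
$$

Using $x_N^h-T=O(h)$ to eliminate $C$, we obtain

$$
x_i^h-x^*(t_i)=\frac h8\min\{t_i,T-t_i\}+O(h)+O_T(h^2).
$$

Thus the growth in (13) is attained as $h\to0$, and the change of time in Theorem 3 cannot be omitted.

## REFERENCES

[1] W. Alt, U. Felgenhauer, and M. Seydenschwanz, *Euler discretization for a class of nonlinear optimal control problems with control appearing linearly*, Comput. Optim. Appl., 69 (2018), pp. 825–856.

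[2] V. Bangert, *Mather sets for twist maps and geodesics on tori*, Dynamics Reported, 1 (1988), pp. 1–56.

[3] J. F. Bonnans and A. Festa, *Error estimates for the Euler discretization of an optimal control problem with first-order state constraints*, SIAM J. Numer. Anal., 55 (2017), pp. 445–471.

[4] R. Cibulka, A. L. Dontchev, and A. Y. Kruger, *Strong metric subregularity of mappings in variational analysis and optimization*, J. Math. Anal. Appl., 457 (2018), pp. 1247–1282.

[5] J. de Frutos and J. Novo, *Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach*, arXiv:2111.07371.

[6] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[7] A. L. Dontchev and W. W. Hager, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

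[8] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[9] L. Grüne, M. Schaller, and A. Schiela, *Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations*, J. Differential Equations, 268 (2020), pp. 7311–7341.

[10] L. Grüne, M. Schaller, and A. Schiela, *Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs*, ESAIM Control Optim. Calc. Var., 27 (2021).

[11] W. W. Hager and A. L. Dontchev, *Discretization error in optimal control*.

[12] E. Hairer, C. Lubich, and G. Wanner, *Geometric numerical integration*, 2nd ed., Springer, Berlin, 2006.

[13] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optim., 30 (2020), pp. 1527–1554.

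[14] N. P. Osmolovskii and V. M. Veliov, *Metric sub-regularity in optimal control of affine problems with free end state*, ESAIM Control Optim. Calc. Var., 26 (2020).

[15] S. Yu. Pilyugin, *Shadowing in dynamical systems*, Lecture Notes in Math. 1706, Springer, Berlin, 1999.

[16] Bl. Sendov and V. A. Popov, *The averaged moduli of smoothness*, Wiley, 1988.

[17] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.

[18] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math., 5 (1971), pp. 299–308.

[19] W. Xu and M. Anitescu, *Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization*, SIAM J. Optim., 28 (2018), pp. 2541–2573.
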